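# Sharp Channel Bounds for Equivariant Neural Functional Networks That Edit Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what equivariance costs a neural functional network (NFN) that outputs transformer weights. Tran et al. (2025) found the maximal symmetric group of multi-head attention and proposed building NFNs from layers that are equivariant under it. We show that this principle has a limit which no improvement of the layers can remove. Consider the edit that overwrites the query and key matrices of every head with fixed ones. Without equivariance it is trivial, and its result is a transformer of the original shape. We prove that a continuous equivariant map can perform it, exactly or to arbitrary accuracy, if and only if its number of output channels, read as additional heads, reaches the Schwarz genus of the tautological bundle over a real Grassmannian. For embedding dimension $D$ and head dimension $k$, this number is $\Theta(k(D-k))$. The threshold is exactly $D-k+1$ when the channels are concatenated into wider heads, and exactly $\frac k2(D-\frac k2-1)+1$ for additional rotary heads. Finally, when values also have dimension $k$, a constant factor more channels suffice for arbitrary continuous head-wise edits of standard attention.

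## 1 Introduction

Neural functional networks take the weights of another network as their input (Navon et al., 2023; Zhou et al., 2023). Some predict a property of that network. Others, such as weight editors and learned optimizers, return new weights. Networks of the second kind are usually made equivariant, so that reparametrizing the input reparametrizes the output in the same way.

For multilayer perceptrons (MLPs), this design is well understood. Permutation-equivariant NFNs are universal on weights in general position, provided that the network they output is large enough (Dayan et al., 2026a).

For transformers, Tran et al. (2025) proved that the symmetric group contains a general linear group for each head, and constructed the equivariant Transformer-NFN. Its layers are quadratic polynomials of a special form, so one might expect deeper or richer equivariant layers to perform any reasonable edit. We show that they cannot, unless the edited model is far larger than the original. For heads of the size used in BERT-base, overwriting the attention pattern requires multiplying the number of heads by more than $11{,}000$.

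### 1.1 Background

**Multi-head attention.** Tokens are row vectors in $\mathbb R^D$, and a sequence is a matrix $X\in\mathbb R^{L\times D}$. For $A,B\in\mathbb R^{D\times D}$, put
$$\operatorname{Head}(X;A,B)=\operatorname{softmax}(XAX^\top)\,XB .$$
Head $i\in\{1,\dots,h\}$ has weights $Q_i,K_i\in\mathbb R^{D\times k}$, $V_i\in\mathbb R^{D\times v}$ and $O_i\in\mathbb R^{v\times D}$, where $1\le k,v<D$. We absorb the usual factor $1/\sqrt k$ into $K_i$. The module computes $\sum_i\operatorname{Head}(X;A_i,B_i)$, with $A_i=Q_iK_i^\top$ and $B_i=V_iO_i$.

**Weight space and group action.** The weight space $\mathcal U$ of Tran et al. (2025) consists of these matrices and the weights of the MLP that follows them. Their group $\mathcal G$ is generated by three kinds of transformations:

- permutations of the heads;
- changes of basis in one head, $(Q_i,K_i,V_i,O_i)\mapsto(Q_iM^\top,K_iM^{-1},V_iN,N^{-1}O_i)$, with $M,N$ invertible;
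- neuron permutations in the MLP, whose only effect on the attention weights is to multiply all $O_i$ on the right by one permutation matrix.

A stack of equivariant layers with $e$ output channels is a map into $\mathcal U^e$, where $\mathcal G$ acts on every channel in this way.

### 1.2 Contribution

We determine how many channels an arbitrary continuous equivariant map needs in order to overwrite the attention pattern.

| Use of the channels | Necessary and sufficient | $D=768,\ k=64$ |
|---|---|---|
| Additional heads | $g(D,k)=\Theta(k(D-k))$ | between $11{,}265$ and $45{,}057$ |
| Wider heads | $D-k+1$ | $705$ |
| Additional rotary heads | $\frac k2(D-\frac k2-1)+1$ | $23{,}521$ |

Our contributions are the following.

1. We identify the threshold for additional heads with a topological invariant $g(D,k)$. Below it, every equivariant NFN has positive error on two-token sequences, whatever its depth, hidden width or weight size. For a sufficiently sharp pattern, the error is at least a quarter of that of the zero output.
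2. We obtain closed formulas for wider heads and for rotary attention.
3. We construct equivariant maps for general edits. They show that, for $k=v$, overwriting by a constant is the hardest head-wise edit up to a constant factor.

**Organization.** Section 2 reviews related work. Sections 3, 4 and 5 treat the three rows of the table, and Section 6 treats general edits. The proofs are in the supplement.

## 2 Related Work

**Equivariant NFNs for attention and low-rank weights.** Putterman et al. (2024) build $\operatorname{GL}$-equivariant layers for low-rank adapters and prove universality for *invariant* targets on compact sets of full-rank weights. Tran et al. (2026) argue that strict equivariance is too rigid and introduce quasi-equivariance. We know of no earlier lower bound on output size that applies to all continuous equivariant NFNs for transformers.

**Expressivity of weight editors.** Dayan et al. (2026a) show that a fixed MLP architecture can be too small to hold the result of an edit, and propose to output an ensemble of networks. Dayan et al. (2026b) give a compression task whose optimal solution is discontinuous. Our edit has neither difficulty, since a continuous one-channel map performs it exactly. The obstruction comes from equivariance alone, and Theorem 3.3 gives the ensemble size that removes it.

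**Topological obstructions.** The closest idea is due to Dym et al. (2024). They prove that continuous canonicalization is impossible for orthogonal groups, and they restore continuity with weighted frames. Our constructions by partitions of unity are of the same kind. The genus of Schwarz (1966) was used for algorithmic lower bounds by Smale (1987) and Farber (2003). Section 4 uses the Borsuk–Ulam theorem for Stiefel manifolds (Fadell & Husseini, 1988; Chan et al., 2020). The characteristic class computations that we need are classical. What is new is their equivalence with approximate editing.

**Rank of attention heads.** Amsel et al. (2024) show that many low-rank heads may be needed to approximate one full-rank head. We need a uniform-norm statement for heads that miss only one direction each, and prove it as an auxiliary lemma.

## 3 Channel Threshold for Additional Heads

Let $\mathcal U^\circ\subset\mathcal U$ be the set on which all $Q_i,K_i,V_i,O_i$ have full rank.

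**Definition 3.1 (Editor).** An *editor with $e$ channels* is a continuous $\mathcal G$-equivariant map $E:\mathcal U^\circ\to\mathcal U^e$. We write $Q_{i,c},K_{i,c},V_{i,c},O_{i,c}$ for head $i$ in channel $c$ of $E(U)$, and $A_{i,c},B_{i,c}$ for the corresponding products. The *parallel read-out* is the module with $he$ heads
$$F_E(X;U)=\sum_{i=1}^h\sum_{c=1}^e\operatorname{Head}(X;A_{i,c},B_{i,c}).$$

Every stack of equivariant Transformer-NFN layers is an editor. The case $e=1$ is ordinary weight editing.

Fix a matrix $A\in\mathbb R^{D\times D}$ of rank $k$, and let $s$ be its smallest nonzero singular value. The *overwriting edit* replaces every $A_i$ by $A$, so its target is
$$T(X;U)=\sum_{i=1}^h\operatorname{Head}(X;A,B_i).$$
This target depends only on the function computed by the input module, because $\sum_iB_i$ is its action on one-token sequences.

An editor is *exact* if $F_E=T$ for all $U\in\mathcal U^\circ$ and all $X$. To measure approximation, let $\mathcal K$ be the compact set of weights for which all $Q_i,K_i,V_i,O_i^\top$ have orthonormal columns and the MLP entries lie in $[-1,1]$. Writing $\|\cdot\|$ for the largest Euclidean norm of a row, define
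$$\operatorname{err}(E)=\frac1h\sup_{U\in\mathcal K}\ \sup_{\|X\|\le1}\|F_E(X;U)-T(X;U)\|.$$
The editor that outputs zero has error $1$.

**Definition 3.2 (Genus).** Let $\mathrm{Gr}$ be the Grassmannian of $k$-planes in $\mathbb R^D$, and let $\gamma$ be its tautological bundle. The *genus* $g(D,k)$ is the least size of an open cover of $\mathrm{Gr}$ by sets over which $\gamma$ is trivial. Triviality means that a basis of the plane can be chosen continuously on the set.

In all statements below, $\varepsilon(n,s)>0$ is the quantity from Lemma A.1. It depends only on $n$ and $s$, and
$$\varepsilon(n,s)=\tfrac14\qquad\text{whenever}\qquad s\ge2\cdot10^6\,n^6 .$$

**Theorem 3.3 (Threshold for additional heads).** *For every $h$ and every $A$ of rank $k$, the following hold.*

1. *If $e\ge g(D,k)$, there is an exact editor with $e$ channels. There are also polynomial equivariant maps $\mathcal U\to\mathcal U^e$ with arbitrarily small error.*
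2. *If $e<g(D,k)$, every editor with $e$ channels has error at least $\varepsilon(e,s)$, already on sequences of two tokens.*

**Proposition 3.4 (Size of the genus).** *We have*
$$\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac{D-k}2\Big\rfloor<g(D,k)\le k(D-k)+1,$$
*with equality on the right if $k\in\{1,D-1\}$. Hence $g(D,k)=\Theta(k(D-k))$.*

**Remark 1 (Why a constant is hard).** To write down a fixed pattern equivariantly, a channel must match the inner coordinates of the input head with those of the target. This amounts to choosing a basis of the column space of $Q_i$. Where a channel fails to make such a choice, it ignores some query direction that the target uses. With fewer than $g(D,k)$ channels, all of them fail on one and the same input.

The input found in Theorem 3.3 has equal heads. The next result shows that the obstruction persists in general position, on weights that satisfy the assumptions of the maximal symmetric group theorem of Tran et al. (2025).

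**Proposition 3.5 (Separated heads).** *In the definition of $\mathcal K$, replace the condition on $K_i$ by $K_i=(1+i/h)Q_i$. The $A_i$ are then at mutual distance at least $1/h$ in operator norm. If $e\le\lfloor k/2\rfloor\lfloor(D-k)/2\rfloor$, every editor has error at least $\varepsilon(he,s)$ on this set. Equivariance under head permutations is not needed.*

**Remark 2 (Quasi-equivariance).** A map is quasi-equivariant if it sends each orbit into a single orbit (Tran et al., 2026). Literal overwriting has this property with one channel, so Theorem 3.3 separates the two notions by a factor of $\Theta(k(D-k))$. The layers proposed in that work have the form $\alpha(U)\beta(U)$, where $\alpha(U)$ is a symmetry of the module and $\beta$ is equivariant. They output the same attention function as $\beta$, so the lower bound still applies to them.

## 4 Channel Threshold for Wider Heads

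The channels can instead be concatenated into heads of dimensions $ek$ and $ev$. This gives the *wide read-out*
$$F_E(X;U)=\sum_{i=1}^h\operatorname{Head}\Big(X;\ \sum_cA_{i,c},\ \sum_cB_{i,c}\Big).$$
Exactness and error are defined as before.

**Theorem 4.1 (Threshold for wider heads).** *For the wide read-out, an exact editor exists if $e\ge D-k+1$. If $e\le D-k$, every editor has error at least $\varepsilon(1,s)$.*

**Remark 3 (Full-rank heads are not enough).** A head of dimension $D$ can represent every pattern. An equivariant editor nevertheless needs head dimension $k(D-k+1)$ to produce one pattern of rank $k$. For $D=768$ and $k=64$, this is $45{,}120$.

## 5 Channel Threshold for Rotary Attention

Let $k=2m$, and let $R$ be the block-diagonal rotation with distinct angles $\vartheta_1,\dots,\vartheta_m\in(0,\pi)$. In rotary attention (Su et al., 2024), the logit from position $p$ to position $p+r$ is $x_pQ_iR^rK_i^\top x_{p+r}^\top$. The changes of basis $M$ that commute with $R$ remain symmetries, and they form a group isomorphic to $(\mathbb C^\times)^m$.

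A *rotary editor* is defined as in Definition 3.1, with $M$ restricted to this group. The target replaces every pair $(Q_i,K_i)$ by a fixed pair $(Q_*,K_*)$ of rank-$k$ matrices.

**Theorem 5.1 (Threshold for rotary heads).** *For the parallel read-out, an exact rotary editor exists if*
$$e\ge m(D-m-1)+1 .$$
*For smaller $e$, the error of every rotary editor is at least a positive constant that depends only on $e$, $Q_*$, $K_*$ and $R$.*

**Remark 4 (A smaller group does not help).** Rotary encoding reduces the dimension of the query-key symmetric group from $k^2$ to $k$. For $k\le D/2$, the number of channels remains of order $kD$.

## 6 Equivariant Editors for General Edits

A *head-wise edit* is a continuous map $U\mapsto(A_i',B_i')_{i=1}^h$ on $\mathcal U^\circ$ whose values transform under $\mathcal G$ in the same way as $(A_i,B_i)_{i=1}^h$. Each new head may depend on all of $U$. The target is $\sum_i\operatorname{Head}(X;A_i',B_i')$.

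**Theorem 6.1 (Universality).** *Consider any head-wise edit.*

1. *If $A_i'$ and $B_i'$ always have ranks $k$ and $v$, it has an exact editor for the parallel read-out with $2k(D-k)+2v(D-v)+1$ channels.*
2. *With no condition on the ranks, it has an exact editor for the wide read-out with $\max_{r\in\{k,v\}}\big(D-r+\lceil D/r\rceil\big)$ channels.*

**Remark 5 (Standard shapes).** If $k=v=D/h$, the number of wide channels needed to perform all head-wise edits lies between $D-k+1$ and $D-k+h$. For BERT-base, these numbers are $705$ and $716$.

## 7 Conclusion

We determined the output size at which equivariant NFNs for transformers become able to overwrite an attention pattern, and showed that general edits cost little more. The lower bounds use only continuity and equivariance, so better layers cannot overcome them. An editor that must keep the size of the model and succeed on all well-conditioned inputs has to give up one of these two properties.

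Our bounds concern the worst case over inputs and are measured at the output of the attention module. They do not exclude good average performance on a particular collection of models. We have not determined the constant factor in Proposition 3.4, or optimized the sharpness needed for error $1/4$.

---

# Supplement to "Sharp Channel Bounds for Equivariant Neural Functional Networks That Edit Transformers"

Write $A=YZ$, where $Y\in\mathbb R^{D\times k}$ has orthonormal columns and $Z\in\mathbb R^{k\times D}$. Let $\mathcal W$ be the row space of $Y^\top$. Let $\mathrm{St}$ be the set of $D\times k$ matrices with orthonormal columns. We denote the logistic function by $\sigma$ and the pseudoinverse by $(\cdot)^+$. In every construction, the MLP weights are copied to each channel and surplus channels are zero.

We use the following standard property of cup products.

> $(\star)$ If open sets $\Omega_1,\dots,\Omega_n$ cover a space, and the cohomology class $\alpha_j$ restricts to zero on $\Omega_j$ for each $j$, then $\alpha_1\cdots\alpha_n=0$.

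## A Threshold for Additional Heads

### A.1 Construction of an exact editor

*Proof of Theorem 3.3(1).* Let $\{\Omega_c\}$ be a trivializing cover of size $g(D,k)$. Let $S_c(\Pi)\in\mathbb R^{D\times k}$ be a basis of $\Pi$ that is continuous in $\Pi\in\Omega_c$. Choose a partition of unity $\varphi_c$ and continuous cutoffs $\chi_c$, both with closed support inside $\Omega_c$, such that $\chi_c=1$ on the support of $\varphi_c$.

Evaluate these functions at the column space of $A_i$. When this space lies in $\Omega_c$, the matrix $S_c^\top A_i$ has rank $k$. Set
$$Q_{i,c}=\chi_c\,YS_c^\top Q_i,\qquad K_{i,c}^\top=\chi_c\,K_i^\top(S_c^\top A_i)^+Z,\qquad V_{i,c}=\varphi_cV_i,\qquad O_{i,c}=O_i,$$
where the first two are zero outside $\Omega_c$.

Each output matrix is the corresponding input matrix multiplied on the left by a continuous function of $A_i$. The map is therefore continuous and equivariant. Moreover, $A_{i,c}=\chi_c^2A$ and $B_{i,c}=\varphi_cB_i$. Every channel with $\varphi_c\ne0$ has pattern $A$, so summing over $c$ gives $\operatorname{Head}(X;A,B_i)$.

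Now approximate these functions of $A_i$ by polynomials, uniformly for $U\in\mathcal K$. The resulting map is polynomial and equivariant on all of $\mathcal U$. Changing all logits by at most $\delta$ multiplies each softmax weight by a factor between $\exp(-2\delta)$ and $\exp(2\delta)$. Hence the error tends to zero, uniformly in the sequence length. ∎

### A.2 The lower bound

Fix a unit row vector $w$ with $Aw^\top=0$, which exists because $k<D$. Fix $V_0\in\mathbb R^{D\times v}$ with orthonormal columns, the first being $w^\top$, and put $B_0=V_0V_0^\top$. Then $B_0w^\top=w^\top$.

*Proof of Theorem 3.3(2).* For $Q\in\mathrm{St}$, let $U(Q)\in\mathcal K$ have zero MLP weights and all heads equal to $(Q,Q,V_0,V_0^\top)$. Head permutations fix $U(Q)$, so they fix $E(U(Q))$. The output heads thus do not depend on $i$, and we drop this index.

For an orthogonal $M$, the change of basis by $M^\top$ in every head sends $U(Q)$ to $U(QM)$. Hence
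$$Q_c(QM)=Q_c(Q)\,M.\tag{1}$$
By (1), invertibility of $Y^\top Q_c(Q)$ depends only on the column space of $Q$, and it defines an open set $\Omega_c\subset\mathrm{Gr}$. On this set, the basis $Q\,(Y^\top Q_c(Q))^{-1}$ also depends only on the column space. So $\gamma$ is trivial over $\Omega_c$.

Since $e<g(D,k)$, these sets do not cover $\mathrm{Gr}$. Choose $Q$ for which all $Y^\top Q_c$ are singular. For each $c$, there is then a unit vector $a_c\in\mathcal W$ with $a_cQ_c=0$, and hence $a_cA_c=0$. At this input,
$$\frac1h(F_E-T)=\sum_{c=1}^e\operatorname{Head}(X;A_c,B_c)-\operatorname{Head}(X;A,B_0),$$
and Lemma A.1 below completes the proof. ∎

### A.3 Auxiliary lemmas

**Lemma A.1 (Heads with a blind direction).** *There is a function $\varepsilon(n,s)>0$, equal to $1/4$ for $s\ge2\cdot10^6n^6$, with the following property. Let $A_c,B_c\in\mathbb R^{D\times D}$ for $c=1,\dots,n$. Suppose that $a_cA_c=0$ for some unit vectors $a_c\in\mathcal W$. Then some $X\in\mathbb R^{2\times D}$ with $\|X\|\le1$ satisfies*
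$$\Big\|\sum_c\operatorname{Head}(X;A_c,B_c)-\operatorname{Head}(X;A,B_0)\Big\|\ge\varepsilon(n,s).$$

*Proof.* Lemma A.2 gives a unit vector $\nu\in\mathcal W$ with $|\langle a_c,\nu\rangle|\ge1/n$ for all $c$. Choose $z'$ in the row space of $A$ with $Az'^\top=s\nu^\top$. Then $|z'|\le1$ and $z'\perp w$. The vector $z=(2w+z')/3$ satisfies
$$|z|\le\sqrt5/3,\qquad\langle z,w\rangle=2/3,\qquad Az^\top=s\nu^\top/3 .$$

Write $\omega_c=zA_c^\top$ as $\mu_c\nu+\omega_c'$ with $\omega_c'\perp\nu$. Since $\langle\omega_c,a_c\rangle=0$, we have $|\mu_c|\le n|\omega_c'|$. Apply Lemma A.2 to the directions of the nonzero $\omega_c'$. We obtain a unit vector $\tau\perp\nu$ with
$$|\langle\omega_c,\tau\rangle|\ge|\omega_c'|/n\ge|\mu_c|/n^2\qquad\text{for all }c.\tag{2}$$
If all $\omega_c'$ vanish, any unit vector $\tau\perp\nu$ has this property.

For $(t,y)\in[-1,1]^2$, put $x=(t\nu/n^2+y\tau)/6$, and let $X$ have rows $x$ and $x+z$. Then $\|X\|\le\sqrt2/6+\sqrt5/3<1$. The first row of $\operatorname{Head}(X;A_c,B_c)$ is
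$$xB_c+\sigma(\langle x,\omega_c\rangle)\,zB_c .$$
By (2), $\langle x,\omega_c\rangle$ is a multiple of $y+\theta_ct$ for some $|\theta_c|\le1$. The first row of $\operatorname{Head}(X;A,B_0)$, paired with $w$, equals
$$\langle x,w\rangle+\tfrac23\sigma(\lambda t),\qquad\lambda=\frac{s}{18n^2}.$$

The first row of the difference, paired with $w$, is therefore $\frac23\big(G(t,y)-\sigma(\lambda t)\big)$ for a function $G$ as in Lemma A.3. If $s\ge2\cdot10^6n^6$, then $\lambda\ge10^5n^4$. Both claims now follow from that lemma. ∎

**Lemma A.2 (Bang, 1951).** *For unit vectors $a_1,\dots,a_n$, there is a unit vector $\nu$ in their span with $|\langle a_c,\nu\rangle|\ge1/n$ for all $c$.*

*Proof.* Choose signs $\epsilon_c$ that maximize the length of $u=\sum_c\epsilon_ca_c$. Expanding $|u|^2\ge|u-2\epsilon_ca_c|^2$ gives $\epsilon_c\langle u,a_c\rangle\ge1$. Since $|u|\le n$, we may take $\nu=u/|u|$. ∎

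The first half of the next lemma is the classical annihilation of ridge functions (Diaconis & Shahshahani, 1984). The second half replaces differences by averages, which avoids a loss of $2^n$.

**Lemma A.3 (Sums of ridge functions).** *Let*
$$G(t,y)=\ell(t,y)+\sum_{c=1}^nf_c(y+\theta_ct),$$
*where $\ell$ is affine, the $f_c$ are smooth, and $|\theta_c|\le1$. For $\lambda>0$, the maximum of $|G(t,y)-\sigma(\lambda t)|$ on $[-1,1]^2$ is at least a positive number depending only on $n$ and $\lambda$. It is at least $3/8$ if $\lambda\ge10^5n^4$.*

*Proof.* Put $\theta_{n+1}=\theta_{n+2}=0$. Compose the $n+2$ forward differences with steps $\eta(1,-\theta_c)$. Evaluate the result at $(t,0)$, where $|t|\le1/2$ and $0<\eta\le1/(2n+4)$. Only points of the square are used.

This operator annihilates $G$. It sends $\sigma(\lambda t)$ to its $(n+2)$-nd difference with step $\eta$, which does not depend on the $\theta_c$. That difference is nonzero for some $(t,\eta)$, because $\sigma$ is not a polynomial on any interval. Dividing its absolute value by $2^{n+2}$ gives the first claim.

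For the second claim, suppose that the maximum is less than $3/8$. Then $G_0=G-\frac12$ satisfies $|G_0|\le1$ on the square. Let $\kappa$ be the triangular probability density on $[-\frac1{2n},\frac1{2n}]$, so that $\|\kappa'\|_1=4n$. Define
$$P_cf(t,y)=\int f(t+r,\,y-\theta_cr)\,\kappa(r)\,dr .$$
These operators commute and fix affine functions, and $P_c$ fixes the $c$-th ridge function. Hence $\prod_{c\le n}(I-P_c)G_0=0$. Telescoping the product gives
$$G_0=\sum_{c=1}^nP_cG_c\quad\text{on }[-\tfrac12,\tfrac12]^2,\qquad\text{where}\quad G_c=\prod_{j<c}(I-P_j)\big(G_0\mathbf 1_{[-1,1]^2}\big).$$
The truncation has no effect there, since each coordinate is displaced by at most $1/2$ in total.

The Fourier transform of $\kappa$ takes values in $[0,1]$. Both $P_c$ and $I-P_c$ are therefore contractions of $L^2(\mathbb R^2)$, and $\|G_c\|_2\le2$. It follows that
$$\|P_cG_c\|_2\le2,\qquad\|(\partial_t-\theta_c\partial_y)P_cG_c\|_2\le2\|\kappa'\|_1=8n .$$

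Let $\phi(y)=2(1-2|y|)_+$. This is a probability density with $\|\phi\|_2=2/\sqrt3$ and $\|\phi'\|_2=4$. Put $\psi(t)=\int G_0(t,y)\phi(y)\,dy$. On $(-\frac12,\frac12)$, integration by parts gives
$$\psi'=\sum_c\int\Big[\phi\,(\partial_t-\theta_c\partial_y)P_cG_c-\theta_c\,\phi'\,P_cG_c\Big]dy$$
in the weak sense. By Cauchy–Schwarz, $\|\psi'\|_2\le n(16n/\sqrt3+8)\le18n^2$ on this interval. Thus
$$\psi(4/\lambda)-\psi(-4/\lambda)\le18n^2\sqrt{8/\lambda}<0.17 .$$
Our assumption makes the left side at least $\sigma(4)-\sigma(-4)-\frac34>0.21$, a contradiction. ∎

## B Size of the Genus and Separated Heads

Identify a column vector in $\mathbb R^D$ with a polynomial $f$ of degree less than $D$. Let $\Phi_c^{(k)}\in\mathbb R^{k\times D}$ be the matrix of the map $f\mapsto(f(c),f'(c),\dots,f^{(k-1)}(c))^\top$. The use of these matrices follows Guruswami & Kopparty (2016).

*Proof of Proposition 3.4.* If $Q$ has rank $k$, then $\det(\Phi_c^{(k)}Q)$ is the Wronskian of $k$ independent polynomials, so it is a nonzero polynomial in $c$. After a change of basis, the columns have distinct degrees. The Wronskian therefore has degree at most $\sum_{j=1}^k(D-j)-\binom k2=k(D-k)$. Hence
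$$\Phi_c^{(k)}Q\ \text{ is singular for at most }k(D-k)\text{ values of }c.\tag{3}$$
The bases $Q(\Phi_c^{(k)}Q)^{-1}$, for $c=1,\dots,k(D-k)+1$, give the upper bound.

For the lower bound, put $a=\lfloor k/2\rfloor$ and $b=\lfloor(D-k)/2\rfloor$. We may assume $ab>0$. A classical theorem (see Sadykov, 2017) states that
$$H^*\big(\mathrm{Gr}_{2a}(\mathbb R^{2a+2b});\mathbb Q\big)=\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_b]\,/\,(p\bar p=1),$$
where $p$ and $\bar p$ are the total Pontryagin classes of the tautological bundle and its complement.

Up to doubling degrees, this is the cohomology ring of $\mathrm{Gr}_a(\mathbb C^{a+b})$, with $p_1$ in place of $c_1$. That manifold has complex dimension $ab$, and $-c_1$ is its Plücker hyperplane class. So $p_1^{ab}\ne0$.

Adding a fixed summand $\mathbb R^{k-2a}$ embeds $\mathrm{Gr}_{2a}(\mathbb R^{2a+2b})$ in $\mathrm{Gr}$. This changes the tautological bundle only by a trivial summand. Therefore
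$$p_1(\gamma)^{ab}\ne0\quad\text{in }H^*(\mathrm{Gr};\mathbb Q).\tag{4}$$
Since $p_1(\gamma)$ vanishes on every set over which $\gamma$ is trivial, $(\star)$ gives $g(D,k)>ab$.

If $k\in\{1,D-1\}$, then $\mathrm{Gr}=\mathbb{RP}^{D-1}$ and $w_1(\gamma)$ generates its mod 2 cohomology. Now $(\star)$ gives $g(D,k)\ge D=k(D-k)+1$. ∎

*Proof of Proposition 3.5.* Use the inputs with zero MLP weights and heads $(Q_i,(1+i/h)Q_i,V_0,V_0^\top)$, where $Q_1,\dots,Q_h\in\mathrm{St}$ vary independently. Apply independent orthogonal changes of basis to the heads. As in Appendix A.2, invertibility of $Y^\top Q_{i,c}$ defines an open set $\Omega_{i,c}\subset\mathrm{Gr}^h$, over which the tautological bundle $\gamma_i$ of the $i$-th factor is trivial.

By (4) and the Künneth theorem, $\prod_ip_1(\gamma_i)^e\ne0$. By $(\star)$, the $he$ sets do not cover $\mathrm{Gr}^h$. At an uncovered point, apply Lemma A.1 to the $he$ pairs $(A_{i,c},B_{i,c}/h)$. ∎

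## C Threshold for Wider Heads

*Proof of Theorem 4.1.* **Construction.** For $c=1,\dots,D-k+1$, let $\Gamma_c\in\mathbb R^{k\times D}$ select the rows $c,\dots,c+k-1$. For a nonzero row vector $b$, the vectors $b\Gamma_c$ are $D-k+1$ shifts of $b$, so they are linearly independent. They cannot all lie in the left kernel of $A_i$, which has dimension $D-k$. Hence
$$\Sigma_i=\sum_c\Gamma_cA_iA_i^\top\Gamma_c^\top$$
is positive definite. Set
$$Q_{i,c}=Y\Gamma_cQ_i,\qquad K_{i,c}^\top=K_i^\top A_i^\top\Gamma_c^\top\Sigma_i^{-1}Z,\qquad V_{i,c}=\frac{V_i}{D-k+1},\qquad O_{i,c}=O_i .$$
This map is continuous and equivariant. It satisfies $\sum_cA_{i,c}=Y\Sigma_i\Sigma_i^{-1}Z=A$ and $\sum_cB_{i,c}=B_i$.

**Lower bound.** Let $e\le D-k$. Use the inputs $U(Q)$ of Appendix A.2, and fix a unit vector $a\in\mathcal W$. By (1), the vectors $Q\,Q_c(Q)^\top a^\top$ depend only on the column space of $Q$ and lie in it. Together they form a section of $\gamma^{\oplus e}$.

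The top Stiefel–Whitney class $w_k(\gamma)^e$ of this bundle is nonzero. Indeed, projecting $D-k$ fixed independent vectors onto the plane gives a section of $\gamma^{\oplus(D-k)}$ with exactly one zero, and this zero is transverse. So $w_k(\gamma)^{D-k}\ne0$.

Our section therefore vanishes at some $Q$. There $aQ_c=0$ for all $c$, so $a\sum_cA_c=0$. Apply Lemma A.1 with $n=1$ to the pair $(\sum_cA_c,\sum_cB_c)$. ∎

## D Threshold for Rotary Attention

Identify row vectors in $\mathbb R^k$ with $\mathbb C^m$. The invertible matrices commuting with $R$ then act by coordinatewise multiplication. Let $\mathbb T=\mathrm{SO}(2)^m$ be the orthogonal ones among them. Put $\mathrm{Fl}=\mathrm{St}/\mathbb T$ and $d=m(D-m-1)$.

**Lemma D.1.** *The least number of open sets that cover $\mathrm{Fl}$ and trivialize the principal bundle $\mathrm{St}\to\mathrm{Fl}$ is $d+1$.*

*Proof.* The dimension of $\mathrm{Fl}$ is $kD-k(k+1)/2-m=2d$. Let $J$ be block diagonal, with $j$-th block equal to $j$ times the rotation by $\pi/2$. The map $Q\mapsto QJQ^\top$ identifies $\mathrm{Fl}$ with an adjoint orbit of $\mathrm{SO}(D)$. Such an orbit is closed and simply connected, and it carries the Kirillov–Kostant–Souriau symplectic form $\omega$ (Besse, 1987, Chapter 8).

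Up to a constant, the pullback of $\omega$ to $\mathrm{St}$ is the differential of $\operatorname{tr}(JQ^\top dQ)$. This one-form is a linear combination of the components of the standard connection of the $\mathbb T$-bundle. Thus $[\omega]$ is a real linear combination of its first Chern classes, and it vanishes wherever the bundle is trivial. Since $[\omega]^d\ne0$, property $(\star)$ gives the lower bound.

A simply connected closed manifold of dimension $2d$ is covered by $d+1$ open sets that are contractible within it (Cornea et al., 2003, Chapter 1). This gives the upper bound. ∎

*Proof of Theorem 5.1.* **Construction.** Take $d+1$ trivializing sets $\Omega_c$, with $\varphi_c$ and $\chi_c$ as in Appendix A.1. The trivializations are $\mathbb T$-equivariant maps $t_c$ from the preimage of $\Omega_c$ to $\mathbb T$.

For $Q$ of rank $k$, let $N(Q)$ be block diagonal, with $j$-th block equal to $I_2$ times the Frobenius norm of the $j$-th pair of columns of $Q$. Let $\rho(Q)\in\mathrm{St}$ be the orthonormal polar factor of $QN(Q)^{-1}$. Then $C_c(Q)=t_c(\rho(Q))N(Q)$ commutes with $R$. It satisfies $C_c(QM)=C_c(Q)M$ for all $M\in(\mathbb C^\times)^m$.

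With $\varphi_c$ and $\chi_c$ evaluated at the class of $\rho(Q_i)$, set
$$Q_{i,c}=\chi_c\,Q_*C_c(Q_i),\qquad K_{i,c}=\chi_c\,K_*C_c(Q_i)^{-\top},\qquad V_{i,c}=\varphi_cV_i,\qquad O_{i,c}=O_i .$$
This is a rotary editor. Wherever $\varphi_c\ne0$, we have $Q_{i,c}R^rK_{i,c}^\top=Q_*R^rK_*^\top$ for all $r$. So the editor is exact.

**Lower bound, Step 1: a bad input.** Let $e\le d$. Fix a unit token $x_0$ such that $u=x_0Q_*\in\mathbb C^m$ has no zero coordinate. Use the inputs $U(Q)$ of Appendix A.2, now with $x_0^\top$ as the first column of $V_0$. Again the output does not depend on $i$, and (1) holds for $M\in\mathbb T$.

Put $u_c(Q)=x_0Q_c(Q)$. Where $u_c$ has no zero coordinate, its phases trivialize the $\mathbb T$-bundle. By Lemma D.1, we can therefore fix $Q$ such that every $u_c$ has a zero coordinate.

Let $\mathcal W'$ be the row space of $K_*^\top$. The eigenvalues of $R$ are distinct and $u$ has no zero coordinate, so the vectors $\omega_r=uR^rK_*^\top$, $r=1,\dots,k$, form a basis of $\mathcal W'$. In contrast, the vectors $u_cR^rK_c^\top$ span a space of dimension at most $k-2$. Choose a unit vector $a_c\in\mathcal W'$ orthogonal to all of them.

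**Step 2: an operator that annihilates the output.** Consider the sequence $(x_0,\xi,\dots,\xi)$, with $k$ copies of $\xi\in\mathcal W'$. In channel $c$, the attention weights of the first token do not change when $\xi$ moves along $a_c$. The first output row of that channel is thus affine along $a_c$.

Let $\Delta_a$ denote the forward difference in $\xi$ with step $a$. Then $\prod_c\Delta_{\eta a_c}^2$ annihilates the first row of $F_E$, for every $\eta$.

**Step 3: the target is not annihilated.** The first row of $T/h$, paired with $x_0$, is
$$f(\xi)=\langle\xi,x_0\rangle+\frac{1-\langle\xi,x_0\rangle}{\Lambda(\xi)},\qquad\Lambda=1+\sum_{r=1}^k\zeta_r,\qquad\zeta_r=\beta\exp\langle\omega_r,\xi\rangle,$$
where $\beta=\exp(-x_0Q_*K_*^\top x_0^\top)$. We claim that $\prod_c\partial_{a_c}^2f\not\equiv0$ for any unit vectors $a_c\in\mathcal W'$.

Extend $f$ meromorphically to the complexification of $\mathcal W'$. The $\zeta_r$ are local coordinates, and in them $\{\Lambda=0\}$ is the hyperplane $\sum_r\zeta_r=-1$. Each derivative $\partial_{a_c}\Lambda=\sum_r\langle\omega_r,a_c\rangle\zeta_r$ is a nonzero linear form in $\zeta$, so it vanishes on no open piece of this hyperplane.

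The same is true of the nonzero affine function $1-\langle\xi,x_0\rangle$. Indeed, the normal $\sum_r\zeta_r\omega_r$ of $\{\Lambda=0\}$ has nonconstant direction on every open piece, because $k\ge2$.

Hence there is a point of $\{\Lambda=0\}$ where none of these functions vanishes. There $\prod_c\partial_{a_c}^2f$ has a pole of order $2e+1$, which proves the claim.

**Step 4: a uniform bound.** Define
$$\Psi(a_1,\dots,a_e)=\max\Big\{\Big|\prod_c\Delta_{\eta a_c}^2f(\xi)\Big|\ :\ \xi\in\mathcal W',\ |\xi|\le\tfrac12,\ 0\le\eta\le\tfrac1{4e}\Big\}.$$
By analyticity, the derivative in Step 3 is nonzero at some real $\xi$ with $|\xi|\le\frac12$. Taking $\eta$ small shows that $\Psi>0$.

The function $\Psi$ is continuous on a product of spheres, so it has a positive minimum, which does not depend on the editor. The differences use only tokens in the unit ball, and their coefficients have total absolute value at most $4^e$. By Step 2, $\operatorname{err}(E)\ge4^{-e}\min\Psi$. ∎

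## E Editors for General Edits

*Proof of Theorem 6.1.* **Parallel read-out.** Fix a head $i$. For $c=1,\dots,2k(D-k)+2v(D-v)+1$, abbreviate $\Phi=\Phi_c^{(k)}$ and $\Phi'=\Phi_c^{(v)}$. Let $\delta_c\ge0$ be the product of $\det(CC^\top)$ over the four matrices
$$C=\Phi A_i,\quad\Phi A_i',\quad\Phi'B_i,\quad\Phi'B_i' .$$
These numbers are invariant under changes of basis and neuron permutations. By (3), applied to the four column spaces, some $\delta_c$ is positive.

Put $\rho_c=\delta_c/\max_j\delta_j$. Let $\varphi_c$ be proportional to $(\rho_c-\frac12)_+$, with sum $1$. Let $\chi_c$ be a fixed continuous function of $\rho_c$ that equals $0$ for $\rho_c\le\frac14$ and $1$ for $\rho_c\ge\frac12$. Where $\delta_c>0$, set
$$Q_{i,c}=\chi_c\,A_i'(\Phi A_i')^+\Phi Q_i,\qquad K_{i,c}^\top=\chi_c\,(\Phi Q_i)^{-1}\Phi A_i',$$
$$V_{i,c}=\varphi_c\,B_i'(\Phi'B_i')^+\Phi'V_i,\qquad O_{i,c}=\chi_c\,(\Phi'V_i)^{-1}\Phi'B_i' .$$
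Set all four to zero elsewhere.

The cutoffs make this map continuous. Equivariance follows by substitution, since $B_i'(\Phi'B_i')^+$ is unchanged when $B_i'$ is multiplied on the right by a permutation matrix.

Where $\delta_c>0$, the matrices $\Phi A_i'$ and $A_i'$ have the same row space, so $A_i'(\Phi A_i')^+\Phi A_i'=A_i'$. The same holds for $B_i'$. Thus $A_{i,c}=\chi_c^2A_i'$ and $B_{i,c}=\varphi_cB_i'$, and the editor is exact.

**Wide read-out.** Let $e\ge D-k+\lceil D/k\rceil$. The $e\times D$ matrices of rank at most $D-k$ form an algebraic cone of codimension $k(e-D+k)\ge D$. A generic $D$-dimensional linear subspace meets this cone only at zero. Equivalently, there are $\Theta_1,\dots,\Theta_e\in\mathbb R^{D\times D}$ such that the vectors $a\Theta_c$ span more than $D-k$ dimensions for every $a\ne0$.

As in Appendix C, the matrix $\Sigma_i=\sum_c\Theta_cA_iA_i^\top\Theta_c^\top$ is then positive definite. Set
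$$Q_{i,c}=\Theta_cQ_i,\qquad K_{i,c}^\top=K_i^\top A_i^\top\Theta_c^\top\Sigma_i^{-1}A_i' .$$
Define $\widetilde\Theta_c$ and $\widetilde\Sigma_i$ in the same way from $v$ and $B_i$, and set
$$V_{i,c}=\widetilde\Theta_cV_i,\qquad O_{i,c}=O_iB_i^\top\widetilde\Theta_c^\top\widetilde\Sigma_i^{-1}B_i' .$$
The matrices $O_iB_i^\top$ and $\widetilde\Sigma_i$ are invariant under neuron permutations, so this continuous map is equivariant. It satisfies $\sum_cA_{i,c}=A_i'$ and $\sum_cB_{i,c}=B_i'$. ∎
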